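# STABILITY OF MONOTONE VARIATIONAL INEQUALITIES UNDER LIPSCHITZ PERTURBATIONS IN SUPERREFLEXIVE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the maximal monotone inclusions in a superreflexive Banach space that remain solvable under all small Lipschitz perturbations, which need be neither monotone nor compact. This happens exactly when the solution sets for nearby right-hand sides are nonempty and satisfy an upper Lipschitz estimate modulo compact sets. The radius of solvability is determined up to a factor depending only on the space. In Hilbert space, strictly feasible complementarity problems with uniformly copositive plus operators are shown to be stable on every closed convex cone $K$ whose metric projection is weakly sequentially continuous. This condition is necessary for such a theorem on $K\times K^*$. For this class of problems, the question of Gowda and Seidman on affine perturbations has an affirmative answer on $L^2_+(\mu)$, $\mu$ $\sigma$-finite, if and only if $\mu$ is purely atomic.

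*Key words and phrases.* Variational inequality, maximal monotone operator, stability, measure of noncompactness, copositive plus operator.

## 1. Introduction

Let $X$ be a real Banach space with dual $X^*$, and let $A:X\rightrightarrows X^*$ be a maximal monotone operator. Given $f:X\to X^*$, we look for $x$ such that

$$0\in A(x)+f(x). \tag{1.1}$$

We call $A$ *stable* if there is $\varepsilon>0$ such that (1.1) has a solution for every Lipschitz map $f$ with $\|f(0)\|+\operatorname{lip}f<\varepsilon$. Here $\operatorname{lip}f$ is the Lipschitz constant of $f$.

The basic example is $A(x)=Mx+q+N_\Delta(x)$, where $M:X\to X^*$ is bounded, linear and monotone, and $N_\Delta$ is the normal cone map of a nonempty closed convex set $\Delta$ (see [20] for maximality). The zeros of $A$ are the solutions of the *semi-affine variational inequality*

$$x\in\Delta,\qquad \langle Mx+q,z-x\rangle\ge0\quad\forall z\in\Delta,$$

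and affine maps $f$ correspond to changes of the data $(M,q)$. If $\Delta$ is a cone $K$ in a Hilbert space, with positive dual cone $K^*$, we obtain the *generalized linear complementarity problem* $\mathrm{GLCP}(M,q,K)$:

$$x\in K,\qquad Mx+q\in K^*,\qquad\langle Mx+q,x\rangle=0 .$$

We call this problem stable if it stays solvable when $Mx+q$ is replaced by $Mx+q+f(x)$ with $f$ as above. For this definition $M$ need not be monotone.

In finite dimensions the matter is settled. For polyhedral $\Delta$ and monotone $M$, Robinson [19] showed that stability amounts to having a nonempty bounded solution set. Gowda and Pang [12] gave further sufficient conditions. Gowda and Seidman [13], who worked in Hilbert space, characterized stability with respect to $q$ for copositive plus $M$ on a finite-dimensional cone, and asked whether $M$ may be perturbed too. Tam [21] proved that it may, and also treated monotone $M$ on any closed convex subset of $R^n$. In these cases, solvability for all nearby $q$ implies solvability for all nearby $(M,q)$.

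These arguments rest on compactness of balls. In infinite dimensions one usually assumes strong monotonicity [16], or a substitute such as a Legendre form [5]. The question is what is really needed:

*Which monotone problems in infinite dimensions are stable, and on which cones does the theorem asked for by Gowda and Seidman hold?*

Several results come close to this question. Adly, Ernst and Théra [1] studied uniform perturbations of semi-coercive inequalities. Ernst and Théra [9] characterized the linear operators whose inequalities are solvable on *all* bounded closed convex sets. The radius theorems of [7, 8] concern metric regularity and local monotonicity, whereas a stable problem may have a whole continuum of solutions. On the negative side, Frasca and Villani [10] found unsolvable affine inequalities on Hilbert balls, and Furi [11] showed that stable solvability in the sense of nonlinear spectral theory is not an open property. Lin and Sternfeld [17] showed that noncompact closed convex sets lack the fixed point property for Lipschitz maps. We know of no earlier necessary and sufficient condition for the stability of a given maximal monotone operator.

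We give such a condition in every superreflexive space, that is, every space with an equivalent uniformly convex norm. This class includes Hilbert spaces and the Lebesgue and Sobolev spaces with $1<p<\infty$. The main point is necessity. From a separated sequence of points on which $A$ varies too little, we build a small smooth perturbation that removes every solution in the whole space. We then give a geometric answer to the question on cones.

The closed unit balls of $X$ and $X^*$ are denoted by $B$ and $B^*$, and the range of $A$ by $\operatorname{rge}A$. We put $S=A^{-1}$. The *separation measure of noncompactness* of $D\subset X$ is

$$\beta(D)=\sup\Big\{\inf_{m\ne n}\|x_m-x_n\| : (x_n)\text{ is a sequence in }D\Big\},\qquad\beta(\emptyset)=0.$$

Let $\kappa(A)\in[0,\infty]$ be the infimum of the numbers $\lambda>0$ for which there is $\rho>0$ with

$$\beta(S(Y))\le\lambda\operatorname{diam}Y\quad\text{for all nonempty }Y\subset\rho B^*. \tag{1.2}$$

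If $0\in\operatorname{int}\operatorname{rge}A$, the *radius of solvability* $r(A)$ is the supremum of the numbers $L\ge0$ with the following property: for some $\varepsilon>0$, (1.1) is solvable whenever $\operatorname{lip}f\le L$ and $\sup_X\|f\|\le\varepsilon$.

In a Hilbert space, $P_K$ denotes the metric projection onto $K$. A bounded linear operator $M$ is *uniformly copositive plus* on $K$ if

(i) $\langle Mv,v\rangle\ge0$ for all $v\in K$;

(ii) $(M+M^*)v_n\to0$ for every bounded sequence $(v_n)$ in $K$ with $\langle Mv_n,v_n\rangle\to0$.

Monotone operators have this property, and in $R^n$ it is the usual copositive plus property. We call $\mathrm{GLCP}(M,q,K)$ *strictly feasible* if $q\in\operatorname{int}(K^*-MK)$. This is clearly necessary for stability. For copositive plus $M$ in $R^n$, it is equivalent to having a nonempty bounded solution set [13, 21].

## 2. Perturbation results

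We first state all the results.

**Theorem 2.1.** *For a maximal monotone operator $A:X\rightrightarrows X^*$ on a superreflexive space $X$, the following are equivalent:*

(a) *There are $\rho,\lambda>0$ such that for each $y_0\in\rho B^*$ there is a compact set $Q\subset X$ with*
$$\emptyset\neq S(y)\subset Q+\lambda\|y-y_0\|B\qquad\forall y\in\rho B^*.$$

(b) $0\in\operatorname{int}\operatorname{rge}A$ *and* $\kappa(A)<\infty$.

(c) *$A$ is stable.*

(d) *There is $\varepsilon>0$ such that* (1.1) *is solvable for every $C^\infty$ map $f$ with $\|f(x)\|+\|f'(x)\|<\varepsilon$ for all $x\in X$.*

**Theorem 2.2.** *For each superreflexive space $X$ there is a constant $C_X$ such that*
$$\frac1{\kappa(A)}\le r(A)\le\frac{C_X}{\kappa(A)}$$
*for every maximal monotone $A$ with $0\in\operatorname{int}\operatorname{rge}A$. Here $1/0=\infty$ and $1/\infty=0$. The first inequality holds in every Banach space.*

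**Corollary 2.1.** *Let $\varphi$ be a proper lower semicontinuous convex function on a superreflexive space. Then $\partial\varphi$ is stable if and only if there are $\rho,\alpha>0$ such that, for all $y\in\rho B^*$, the number $m(y)=\inf(\varphi-y)$ is finite and*
$$\beta\big(\{x:\varphi(x)-\langle y,x\rangle\le m(y)+t\}\big)\le\alpha\sqrt t\qquad(0<t\le\rho).$$

Say that a closed convex cone $K$ in a Hilbert space has *property* (GS) if every strictly feasible $\mathrm{GLCP}(M,q,K)$ with $M$ uniformly copositive plus on $K$ is stable.

**Theorem 2.3.** *Let $K$ be a closed convex cone in a real Hilbert space $H$.*

(i) *If $P_K$ is weakly sequentially continuous, then $K$ has property* (GS).

(ii) *The cone $K\times K^*\subset H\times H$ has property* (GS) *if and only if $P_K$ is weakly sequentially continuous.*

**Corollary 2.2.** *Let $\mu$ be a $\sigma$-finite measure and $K=L^2_+(\mu)$. The following are equivalent:*

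(a) *$\mu$ is purely atomic.*

(b) *Whenever $M$ is uniformly copositive plus on $K$ and $\mathrm{GLCP}(M,q,K)$ is strictly feasible, $\mathrm{GLCP}(M',q',K)$ is solvable for all $(M',q')$ sufficiently close to $(M,q)$ in norm.*

**Remark 2.1.** In $R^n$, the condition $0\in\operatorname{int}\operatorname{rge}A$ gives $\kappa(A)=0$ and $r(A)=\infty$, and every projection is weakly continuous. This is why no further hypothesis appears in [19, 21]. In general, Theorem 2.1 shows that the mere *existence* of solutions to all nearby problems forces $S$ to be compact-valued and upper semicontinuous in norm near $0$.

**Remark 2.2.** Condition (a) of Theorem 2.1 resembles Robinson's upper Lipschitz estimate, with $S(y_0)$ enlarged to a compact set. Corollary 2.1 parallels the description of strong regularity of $\partial\varphi$ by uniform quadratic growth [3], with $\beta$ in place of the diameter.

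**Remark 2.3.** The destabilizing maps in Theorems 2.1–2.3 are smooth but nonlinear. Necessity for affine perturbations is asserted only in Corollary 2.2. We do not determine the best $C_X$, nor whether superreflexivity can be omitted. The necessity in Theorem 2.3 concerns the primal-dual cone $K\times K^*$, not $K$ alone.

We shall use the following facts. A set $D$ is relatively compact if and only if $\beta(D)=0$, and it is bounded if and only if $\beta(D)<\infty$. Also $\beta(D+tB)\le\beta(D)+2t$, and $\beta(\overline{\operatorname{conv}}\,D)=\beta(D)$ by [4]. A decreasing sequence of nonempty closed sets with $\beta\to0$ has a nonempty compact intersection.

By Ramsey's theorem, for $\theta>0$ every sequence in a bounded set $D$ has a subsequence of diameter at most $\beta(D)+\theta$. Hence, if $\beta(D)/2<\delta<\beta(D)$, then $D$ contains a sequence with

$$\delta\le\|x_m-x_n\|\le2\delta\qquad(m\ne n). \tag{2.1}$$

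Finally, $S$ has closed graph and convex values. Being monotone, it is bounded near each interior point of $\operatorname{rge}A$ [18, Theorem 2.28].

The first lemma is the standard argument of Darbo (see [6]).

**Lemma 2.1.** *Let $X$ be any Banach space. Suppose that $\rho B^*\subset\operatorname{rge}A$ and that* (1.2) *holds, and choose $R$ with $S(\rho B^*)\subset RB$. Then* (1.1) *is solvable whenever $f(RB)\subset\rho B^*$ and $\operatorname{lip}f<1/\lambda$.*

*Proof.* Put $L=\operatorname{lip}f$. The map $F(x)=S(-f(x))$ sends $RB$ into itself and has closed graph and nonempty convex values. Let $D\subset RB$ and $x_n\in F(u_n)$ with $u_n\in D$. Along a subsequence, $\operatorname{diam}\{u_n\}\le\beta(D)+\theta$. Then (1.2) gives $\inf_{m\ne n}\|x_m-x_n\|\le\lambda L(\beta(D)+\theta)$. Thus $\beta(F(D))\le\lambda L\beta(D)$.

The sets $D_0=RB$, $D_{j+1}=\overline{\operatorname{conv}}\,F(D_j)$ decrease, and $\beta(D_j)\to0$. Their intersection is nonempty, compact, convex and invariant under $F$. The Kakutani–Fan–Glicksberg theorem gives a fixed point of $F$. □

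The next lemma is a smooth version of the construction of Lin and Sternfeld [17], from which the fan of triangles is taken. Smoothing by coordinatewise convolution is a known device; see [14]. Sequence spaces are indexed by $n=0,1,\dots$, with unit vectors $e_n$. Let $\Sigma=\{p\in\ell^1:p\ge0,\ \|p\|_1\le1\}$.

**Lemma 2.2.** *There are $c>0$ and a Lipschitz $C^\infty$ map $b:c_0\to\ell^1$ with values in $\Sigma$ such that $\|v-b(v)\|_\infty\ge c$ for all $v\in c_0$.*

*Proof.* *Step 1: a map on a fan.* Let $T_n=\operatorname{conv}\{0,e_n,e_{n+1}\}$ and $T=\bigcup_nT_n$. Put $\gamma(n+u)=(1-u)e_n+ue_{n+1}$ for $0\le u\le1$. Each nonzero $v\in T$ is uniquely $s\gamma(t)$ with $s=\|v\|_1$ and $t\ge0$. Define

$$h(v)=\Big(1-4\sum_{n\ge1}v_n\Big)_+=\big(1-4s\min\{t,1\}\big)_+,\qquad\psi(s)=\max\{-1,4s-3\},$$

and define $g:T\to T$ by

$$g(v)=\begin{cases}h(v)e_0,& s\le\frac14,\\[2pt] \max\{h(v),\min\{1,4s-1\}\}\;\gamma\big((t+\psi(s))_+\big),& s\ge\frac14.\end{cases}$$

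The formulas agree at $s=\frac14$, because there $h(v)>0$ implies $t<1$.

On $T_n$ we have $t=n+v_{n+1}/s$. So $g$ is Lipschitz for the $\ell^1$ norm on each $T_n$, uniformly in $n$. For $v,w\in T$, the coordinatewise minimum $v\wedge w$ shares a triangle with $v$ and a triangle with $w$, and $\|v-w\|_1=\|v-v\wedge w\|_1+\|w-v\wedge w\|_1$. Thus $g$ is Lipschitz on $T$.

Suppose that $g(v)=v$. If $s\le\frac14$, then $v$ is a multiple of $e_0$, so $g(v)=e_0\ne v$. If $\frac14\le s\le\frac12$, then $(t-1)_+=t$, so $t=0$ and again $g(v)=e_0\neq v$. If $s\ge\frac12$, then $\|g(v)\|_1=1$, so $s=1$ and $g(v)=\gamma(t+1)\ne v$. Hence $g$ has no fixed point.

For fixed $s$ and $t\ge1$, the quantity $\|v-g(v)\|_\infty$ is $1$-periodic in $t$. Its infimum $c_1$ over $T$ is therefore attained on the compact set $T_0\cup T_1$, and $c_1>0$.

*Step 2: extension.* For $v\in c_0$ put

$$m(v)=\sup_{|i-j|\ge2}\min\{v_i,v_j\}\ge0,\qquad w(v)=\big((v_n-m(v))_+\big)_n,\qquad \pi(v)=\frac{w(v)}{\max\{1,\|w(v)\|_1\}}.$$

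The support of $w(v)$ lies in a pair of adjacent indices. So $\pi$ is a retraction of $c_0$ onto $T$, and $\|\pi(v)-\pi(v')\|_1\le16\|v-v'\|_\infty$. The map $b_0=g\circ\pi:c_0\to\ell^1$ is Lipschitz, and

$$c_1\le\|\pi(v)-b_0(v)\|_\infty=\|\pi(v)-\pi(b_0(v))\|_\infty\le16\|v-b_0(v)\|_\infty .$$

*Step 3: smoothing.* Let $\xi_0,\xi_1,\dots$ be independent random variables with a common $C^\infty$ density supported in $[-\theta,\theta]$. Let $\tau$ act on each coordinate by $u\mapsto\operatorname{sign}(u)(|u|-2\theta)_+$. Put $b(v)=\mathbb E\,b_0(\tau(v+\xi))$.

On a small ball of $c_0$, all coordinates outside a fixed finite set have modulus less than $\theta$, and the corresponding coordinates of $\tau(v+\xi)$ vanish. So $b$ is locally a convolution in finitely many variables, and it is $C^\infty$. It takes values in $\Sigma$ and satisfies $\operatorname{lip}b\le\operatorname{lip}b_0$ and $\|b(v)-b_0(v)\|_1\le3\theta\operatorname{lip}b_0$. For small $\theta$ the lemma holds with $c=c_1/32$. □

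**Lemma 2.3.** *Let $X$ be superreflexive. There are an even integer $k\ge2$ and a constant $C_0$ with the following property. If $(u_n)$ is bounded, $\|u_m-u_n\|\ge1$ for $m\ne n$, and $\theta>0$, then there are a subsequence, renamed $u_*,u_0,u_1,\dots$, and a linear operator $V:X\to\ell^k$ such that*
$$\|V\|\le C_0,\qquad\|V(u_n-u_*)-e_n\|_k\le\theta\quad(n\ge0).$$

*Proof.* The dual $X^*$ is superreflexive. By James' theorem [15], there are $p>1$ and $C$ such that $\|\sum a_n\phi_n\|\le C\|a\|_p$ for every normalized basic sequence $(\phi_n)$ in $X^*$ with basis constant at most $2$. Decreasing $p$, we may assume that its conjugate exponent $k$ is an even integer.

Set aside the first term as $u_*$. Passing to a subsequence, assume that $u_n\rightharpoonup u$ and that $d_n=u_n-u$ satisfies $\|d_n\|\ge\frac12$. Choose unit functionals $g_n$ with $\langle g_n,d_n\rangle=\|d_n\|$, and assume that $g_n\rightharpoonup g$. For large $n$, the functionals

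$$\phi_n=\frac{g_n-g}{\langle g_n-g,d_n\rangle}$$

satisfy $\|\phi_n\|\le5$ and $\langle\phi_n,d_n\rangle=1$. They are weakly null and bounded away from $0$. By the Bessaga–Pełczyński selection principle [2], we may assume that they form a basic sequence with constant at most $2$. Since $(\phi_n)$ and $(d_n)$ are both weakly null, a further subsequence satisfies

$$|\langle\phi_n,d_m\rangle|\le2^{-n-2}\theta\quad(m\neq n),\qquad|\langle\phi_n,u_*-u\rangle|\le2^{-n-2}\theta .$$

Put $Vx=(\langle\phi_n,x\rangle)_n$. By duality $\|V\|\le5C$, and the last inequalities give $\|V(u_n-u_*)-e_n\|_1\le\theta$. □

The following lemma is the main step. It uses no information about $A$ apart from monotonicity and countably many points of its graph.

**Lemma 2.4.** *For each superreflexive $X$ there is a constant $C_X$ with the following property. Let $A$ be monotone, let $\delta,\eta>0$, and let $y_n\in A(x_n)$ satisfy* (2.1) *and $\|y_m-y_n\|\le\eta$ for all $m,n$. Then there is a $C^\infty$ map $f:X\to X^*$ such that*
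$$\sup_X\|f\|\le\sup_n\|y_n\|+C_X\eta,\qquad\operatorname{lip}f\le C_X\frac\eta\delta,$$
*and* (1.1) *has no solution.*

*Proof.* Take $b,c$ from Lemma 2.2 and $k,C_0$ from Lemma 2.3. Let $k'$ be the exponent conjugate to $k$. The map $J(z)=(z_n^{k-1})_n/\|z\|_k^{k-1}$ is $C^\infty$ from $\ell^k\setminus\{0\}$ to the unit sphere of $\ell^{k'}$. It satisfies $\langle J(z),z\rangle=\|z\|_k$ and $\|J'(z)\|\le2(k-1)/\|z\|_k$. Since $\|v-b(v)\|_k\ge c$, the map $a(v)=J(v-b(v))$ is Lipschitz and $C^\infty$ on $\ell^k$, and

$$\|a(v)\|_{k'}=1,\qquad\langle a(v),v-b(v)\rangle\ge c. \tag{2.2}$$

Apply Lemma 2.3 to $u_n=x_n/\delta$ with $\theta=c/2$, and index the selected pairs $(x_i,y_i)$ by $i\in\{*,0,1,\dots\}$. For $x\in X$ put $v=\delta^{-1}V(x-x_*)$. Let $p_n$ be the $n$th coordinate of $b(v)$, and put

$$p_*=1-\sum_{n\ge0}p_n,\qquad\bar x=\sum_ip_ix_i,\qquad\bar y=\sum_ip_iy_i .$$

The $p_i$ are nonnegative weights with sum $1$ that depend on $x$. Define

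$$f(x)=-\bar y+\frac{6\eta}{c}\,V^*a(v).$$

Here $\bar y-y_*=\sum_np_n(y_n-y_*)$ is the image of $b(v)$ under a linear operator $\ell^1\to X^*$ of norm at most $\eta$. Hence $f$ is $C^\infty$, and

$$\|f(x)\|\le\sup_n\|y_n\|+\frac{6C_0}{c}\eta,\qquad \operatorname{lip}f\le C_0\Big(\operatorname{lip}b+\frac{6C_0}{c}\operatorname{lip}a\Big)\frac\eta\delta .$$

Suppose that $-f(x)\in A(x)$. By monotonicity, $\langle f(x)+y_i,x-x_i\rangle\le0$ for every $i$. Averaging with the weights $p_i$ gives

$$\langle f(x)+\bar y,x-\bar x\rangle\le\sum_ip_i\langle y_i-\bar y,x_i-\bar x\rangle\le2\eta\delta. \tag{2.3}$$

On the other hand,

$$\delta^{-1}V(x-\bar x)=v-b(v)-\sum_{n\ge0}p_n\big(\delta^{-1}V(x_n-x_*)-e_n\big),$$

and the last sum has $\ell^k$ norm at most $c/2$. By (2.2), the left side of (2.3) is at least $(6\eta/c)\,\delta\,(c/2)=3\eta\delta$. This is a contradiction. □

*Proof of Theorem 2.2.* Let $\lambda>\kappa(A)$. For small $\rho$, Lemma 2.1 applies to every $f$ with $\sup\|f\|\le\rho$ and $\operatorname{lip}f<1/\lambda$. This proves the first inequality.

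Now let $0<\lambda<\kappa(A)$, and let $\rho>0$ be so small that $S(\rho B^*)$ is bounded. There is $Y\subset\rho B^*$ with $\beta_0:=\beta(S(Y))>\lambda\operatorname{diam}Y$. Choose $\delta$ with

$$\max\{\beta_0/2,\lambda\operatorname{diam}Y\}<\delta<\beta_0,$$

and put $\eta=\min\{\delta/\lambda,2\rho\}\ge\operatorname{diam}Y$. The set $S(Y)$ contains a sequence satisfying (2.1). Lemma 2.4 yields a $C^\infty$ map $f$ with

$$\sup_X\|f\|\le(1+2C_X)\rho,\qquad\operatorname{lip}f\le C_X/\lambda, \tag{2.4}$$

for which (1.1) has no solution. Since $\rho$ is arbitrarily small, $r(A)\le C_X/\lambda$. Let $\lambda$ increase to $\kappa(A)$. □

*Proof of Theorem 2.1.* (a) ⇒ (b): Given a nonempty $Y\subset\rho B^*$, apply (a) with some $y_0\in Y$. This gives $\beta(S(Y))\le2\lambda\operatorname{diam}Y$.

(b) ⇒ (a): Choose $\rho,\lambda$ with (1.2) and $\rho B^*\subset\operatorname{rge}A$. Fix $y_0\in\rho B^*$. For $j\geq0$ put $t_j=2^{1-j}\rho$ and $Y_j=\rho B^*\cap(y_0+t_jB^*)$. Then $\beta(S(Y_j))\le2\lambda t_j$, so there is a finite set $F_j\subset S(Y_j)$ with $S(Y_j)\subset F_j+3\lambda t_jB$.

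Let $Q$ be the closure of $\bigcup_jF_j$. For each $j$, all but finitely many points of this union lie in $S(Y_j)$. Hence $\beta(Q)=0$ and $Q$ is compact. If $t_{j+1}<\|y-y_0\|\le t_j$ and $y\in\rho B^*$, then $S(y)\subset Q+6\lambda\|y-y_0\|B$. Finally, $S(y_0)\subset\bigcap_j(Q+3\lambda t_jB)=Q$.

(b) ⇒ (c): With $\rho,\lambda,R$ as in Lemma 2.1, take $\varepsilon=\min\{1/\lambda,\rho/(1+R)\}$.

(c) ⇒ (d) is immediate.

(d) ⇒ (b): Constant maps $f$ show that $0\in\operatorname{int}\operatorname{rge}A$. If $\kappa(A)=\infty$, then (2.4) with large $\lambda$ and small $\rho$ contradicts (d). □

*Proof of Corollary 2.1.* The operator $A=\partial\varphi$ is maximal monotone, and $S(y)$ is the set of minimizers of $\varphi-y$. Denote the level set in the statement by $E(y,t)$.

Suppose that $A$ is stable, so that (1.2) holds and $m(y)$ is attained for small $y$. The Brøndsted–Rockafellar theorem [18] gives

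$$E(y,t)\subset S(y+\sqrt t\,B^*)+\sqrt t\,B.$$

Thus $\beta(E(y,t))\le(2\lambda+2)\sqrt t$ for small $y$ and $t$.

Conversely, assume the estimate. The sets $E(y,t)$, $t>0$, have a common point, so $\rho B^*\subset\operatorname{rge}A$. Choose $R$ and $\rho'\le\rho$ with $S(\rho'B^*)\subset RB$ and $4\rho'R\le\rho$. Let $Y\subset\rho'B^*$ have diameter $\eta$, and let $x_n\in S(y_n)$, $y_n\in Y$, satisfy (2.1). The subgradient inequality at $x_n$ gives

$$\varphi(x_n)-\langle y_0,x_n\rangle-m(y_0)\le\langle y_n-y_0,x_n-x_0\rangle\le\min\{2\eta\delta,\rho\}.$$

Hence $\delta\le\alpha\sqrt{2\eta\delta}$, that is, $\delta\le2\alpha^2\eta$. Therefore $\kappa(A)\le2\alpha^2$, and Theorem 2.1 applies. □

We turn to cones. Recall that $x=P_K(x-y)$ if and only if $x\in K$, $y\in K^*$ and $\langle x,y\rangle=0$. Recall also that $P_{K^*}z=z+P_K(-z)$.

**Lemma 2.5.** *Let $M$ be uniformly copositive plus on $K$, and let $q\in\operatorname{int}(K^*-MK)$. There is $\sigma>0$ such that no unit vector $v$ satisfies*
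$$\operatorname{dist}(v,K)\le\sigma,\quad\operatorname{dist}(Mv,K^*)\le\sigma,\quad\langle Mv,v\rangle\le\sigma,\quad\langle q,v\rangle\le\sigma .$$

*Proof.* Otherwise, projecting onto $K$, we find $v_n\in K$ with $\|v_n\|\to1$, $\operatorname{dist}(Mv_n,K^*)\to0$, $\langle Mv_n,v_n\rangle\to0$ and $\langle q,v_n\rangle_+\to0$. Then $(M+M^*)v_n\to0$, so

$$t_n:=\operatorname{dist}(-M^*v_n,K^*)+\langle q,v_n\rangle_++1/n\to0 .$$

For each small $h\in H$ we can write $q-h=y-Mz$ with $y\in K^*$ and $z\in K$. Therefore

$$\langle h,v_n\rangle\le\langle q,v_n\rangle+\langle z,M^*v_n\rangle\le(1+\|z\|)t_n .$$

Applying this to $\pm h$ shows that $(v_n/t_n)$ is weakly bounded, hence bounded. This contradicts $\|v_n\|\to1$. □

**Lemma 2.6.** *Let $P_K$ be weakly sequentially continuous. Suppose that $x_n\in K$, $y_n\in K^*$, $x_n\rightharpoonup x$ and $y_n\rightharpoonup y$. Then $\operatorname{dist}(x_n-x,K)\to0$ and $\operatorname{dist}(y_n-y,K^*)\to0$. If $\langle x_n,y_n\rangle=0$ for all $n$, then also $\langle x_n-x,y_n-y\rangle\to0$.*

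*Proof.* The vectors $w_n=P_K(x_n-x)-(x_n-x)$ belong to $K^*$ and are weakly null. Hence

$$\|w_n\|^2=-\langle w_n,x_n-x\rangle\le\langle w_n,x\rangle\to0 .$$

The same argument applies to $K^*$. If $\langle x_n,y_n\rangle=0$, then $x_n=P_K(x_n-y_n)$, so $x=P_K(x-y)$. Thus $\langle x_n-x,y_n-y\rangle\to-\langle x,y\rangle=0$. □

*Proof of Theorem 2.3.* (i) Let $M,q,\sigma$ be as in Lemma 2.5. Put $R=4(\|q\|+\sigma)/\sigma\ge4$ and $\varepsilon=\sigma/(4R)$. Let $\|f(0)\|+\operatorname{lip}f<\varepsilon$.

*Step 1: regularized problems.* Let $\Pi$ be an orthogonal projection with finite-dimensional kernel. Put

$$h(x)=f(x)+\varepsilon\Pi x,\qquad F(x)=Mx+q+h(x),\qquad D=K\cap RB.$$

Then $\|h\|\le\sigma/2$ on $D$. We claim that some $u\in D$ satisfies $F(u)\in K^*$ and $\langle F(u),u\rangle=0$. We use the usual Galerkin argument, followed by a truncation argument like that of [21].

If $u_j\rightharpoonup u$ in $D$, then Lemma 2.6 and copositivity give $\liminf\langle M(u_j-u),u_j-u\rangle\ge0$. Since $I-\Pi$ has finite rank,

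$$\langle F(u_j),u_j-u\rangle\ge(\varepsilon-\operatorname{lip}f)\|u_j-u\|^2-o(1). \tag{2.5}$$

Start with $E_1=\{0\}$. By the Hartman–Stampacchia theorem [16], there is $u_j\in D\cap E_j$ with $\langle F(u_j),z-u_j\rangle\ge0$ for all $z\in D\cap E_j$. Let $E_{j+1}$ be the span of $E_j$ and $P_D(u_j-F(u_j))$. Let $D_\infty$ be the closure of $\bigcup_j(D\cap E_j)$, which is convex.

Along a subsequence, $u_j\rightharpoonup u\in D_\infty$. Since $F$ is bounded on $D$, we have $\limsup\langle F(u_j),u_j-z\rangle\le0$ for all $z\in D_\infty$. Taking $z=u$ and using (2.5), we get $u_j\to u$. Therefore $z=P_D(u-F(u))$ lies in $D_\infty$, and

$$\|u-z\|^2\le\langle F(u),u-z\rangle\le0.$$

So $-F(u)\in N_D(u)=N_K(u)+N_{RB}(u)$. In other words, there is $\tau\ge0$, with $\tau=0$ if $\|u\|<R$, such that $F(u)+\tau u\in K^*$ and $\langle F(u)+\tau u,u\rangle=0$.

Suppose that $\|u\|=R$, and put $v=u/R$. Then

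$$0\le\langle Mv,v\rangle+\tau=-\frac{\langle q+h(u),v\rangle}R\le\frac\sigma4 .$$

It follows that $\langle Mv,v\rangle\le\sigma/4$, $\tau\le\sigma/4$, $\langle q,v\rangle\le\sigma/2$ and $\operatorname{dist}(Mv,K^*)\le\sigma/2$. This contradicts Lemma 2.5. Hence $\tau=0$, and the claim is proved.

*Step 2: passage to the limit.* Inductively, let $\Pi_n$ be the projection onto $\{x_1,\dots,x_{n-1}\}^\perp$, and let $x_n\in D$ be a solution from Step 1 for $\Pi_n$. Put $h_n=f(x_n)+\varepsilon\Pi_nx_n$ and $y_n=Mx_n+q+h_n$. Along a subsequence,

$$x_n\rightharpoonup x,\qquad h_n\rightharpoonup\bar h,\qquad y_n\rightharpoonup y,\qquad\|x_n-x\|\to\delta.$$

The point $x$ lies in the closed span of the $x_n$, so $\Pi_nx\to0$. Hence $\limsup\|h_n-f(x)\|\le2\varepsilon\delta$, and therefore $\limsup\|h_n-\bar h\|\le4\varepsilon\delta\le\sigma\delta/4$.

Suppose that $\delta>0$, and put $v_n=(x_n-x)/\|x_n-x\|\rightharpoonup0$. We have $M(x_n-x)=(y_n-y)-(h_n-\bar h)$. By Lemma 2.6, $v_n$ satisfies all four inequalities of Lemma 2.5 for large $n$, which is impossible. Thus $x_n\to x$ and $h_n\to f(x)$, and $x$ solves the perturbed problem.

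(ii) If $P_K$ is weakly sequentially continuous, so is $P_{K\times K^*}$, and (i) applies.

Otherwise there is a sequence $z_n\rightharpoonup z$ with $x_n=P_Kz_n\rightharpoonup x\ne P_Kz$. Put $y_n=x_n-z_n\rightharpoonup y=x-z$. Then $x\in K$ and $y\in K^*$, so $\nu:=\langle x,y\rangle>0$. Write

$$\xi_n=(d_n,w_n)=(x_n-x,y_n-y),\qquad\Phi(u,v)=\langle u,v\rangle.$$

Then $\xi_n\rightharpoonup0$ and $\Phi(\xi_n)\to-\nu$. Pass to a subsequence with

$$\Phi(\xi_n)\le-\frac{3\nu}4,\qquad\sum_{m\ne n}|\langle d_m,w_n\rangle|\le\frac\nu4,\qquad\sum_{m\ne n}|\langle\xi_m,\xi_n\rangle|\le1,$$

where the sums run over all pairs of distinct indices. For finitely supported $a$ we obtain

$$\Phi\Big(\sum a_n\xi_n\Big)\le-\frac\nu2\|a\|_2^2,\qquad\Big\|\sum a_n\xi_n\Big\|^2\le\big(1+\sup_n\|\xi_n\|^2\big)\|a\|_2^2 .$$

So $\Phi$ is uniformly negative on the unit sphere of $W=\overline{\operatorname{span}}\{\xi_n\}$, while $\Phi\ge0$ on $C=K\times K^*$. Hence there is $c'>0$ with $\operatorname{dist}(\xi,W)\ge c'\|\xi\|$ for all $\xi\in C$.

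Let $M=I-P_W$. This operator is monotone, and $\langle M\xi,\xi\rangle\ge c'^2\|\xi\|^2$ on $C$. For every $q'$, the function $\frac12\langle M\xi,\xi\rangle+\langle q',\xi\rangle$ attains its minimum on $C$. Thus $C^*-MC=H\times H$, and every problem with this $M$ is strictly feasible.

Take $q=-M(x,y)$. Then $M(x_n,y_n)+q=M\xi_n=0$, so every $(x_n,y_n)$ solves $\mathrm{GLCP}(M,q,C)$. These points have no convergent subsequence. The solution set is therefore not compact, and by Theorem 2.1 the problem is not stable. □

*Proof of Corollary 2.2.* If $\mu$ is purely atomic, then $K$ is isometric to $R^n_+$ or $\ell^2_+$. Its projection takes positive parts coordinatewise, so it is weakly sequentially continuous. Theorem 2.3(i) gives (b). The converse is proved in Example 3.3. □

## 3. Examples

The first example shows that the lower bound in Theorem 2.2 cannot be improved.

**Example 3.1.** Let $A=I$ on $\ell^2$, so that $\kappa(A)=1$. For $0<\theta\le1$, Kakutani's map

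$$G(x)=(\theta(1-\|x\|),x_0,x_1,\dots)$$

sends $B$ into itself, has no fixed point, and is $\sqrt{1+\theta^2}$-Lipschitz. For $f(x)=-\varepsilon G(P_B(x/\varepsilon))$, problem (1.1) has no solution. Hence $r(A)=1$.

The next example shows that existence, uniqueness and Hölder dependence on the data do not suffice for stability. The obstruction appears only at arbitrarily small scales.

**Example 3.2.** Let $\Omega\subset R^d$ be a bounded domain, $1<p<\infty$, and $X=W^{1,p}_0(\Omega)$ with norm $\|\nabla u\|_p$. For $g\in X^*$, let

$$A(u)=-\Delta_pu-g,\qquad\Delta_pu=\operatorname{div}(|\nabla u|^{p-2}\nabla u).$$

This operator is a homeomorphism of $X$ onto $X^*$. We claim that, whatever $g$ is, $A$ is stable if and only if $p\le2$.

For $p\le2$, the standard inequality

$$\langle A(u)-A(v),u-v\rangle\ge c_p(\|u\|+\|v\|)^{p-2}\|u-v\|^2$$

shows that $S$ is Lipschitz on bounded sets. So Theorem 2.1(b) holds.

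For $p>2$, the map $S$ is Hölder continuous with exponent $1/(p-1)$. Functions that are constant on some ball in $\Omega$ are dense in $X$. Given $\rho>0$, choose such a function $\bar u$ with $\|A(\bar u)\|<\rho/2$. Take unit vectors $v_n$ with disjoint supports in that ball. Then

$$y_n:=A(\bar u+tv_n)=A(\bar u)-t^{p-1}\Delta_pv_n\qquad(t>0).$$

For small $t$, the set $Y=\{y_n\}$ lies in $\rho B^*$, with $\operatorname{diam}Y\le2t^{p-1}$ and $\beta(S(Y))\ge t$. Thus $\kappa(A)=\infty$. By Theorem 2.1, there are smooth maps $f$, arbitrarily small together with their derivatives, for which $-\Delta_pu+f(u)=g$ has no solution in $X$.

The last example concerns affine perturbations. It transfers to $L^2_+$ the phenomenon found for balls in [10].

**Example 3.3.** Let $H=L^2[0,1]\times L^2[0,1]$, let $K$ be the cone of nonnegative pairs, and put

$$M(u,v)=(u+v,u+v),\qquad q=(-1,-1).$$

The operator $M$ is self-adjoint and monotone, and $\langle Mx,x\rangle\ge\|x\|^2$ on $K$. So the problem is strictly feasible. Its solution set $\{(u,v)\in K:u+v=1\}$ is nonempty and bounded. The same operator on $\ell^2_+\times\ell^2_+$ gives a stable problem for every $q$, by Theorem 2.3.

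Let $G:L^2[0,1]\to L^2[0,1]$ be the linear isometry sending an orthonormal basis to a sequence of independent standard Gaussian variables on $[0,1]$. Then $\|Gh\|_1=\omega\|h\|_2$, where $\omega=\sqrt{2/\pi}$. Hence $\|G^*z\|_2\le\omega$ whenever $|z|\le1$. By the equality case of the Cauchy–Schwarz inequality,

$$G^*\operatorname{sign}(Gh)=\omega h/\|h\|_2\qquad(h\ne0). \tag{3.1}$$

Put $(E\xi)(t)=t\xi(t)$, $e(t)=(1-t)/2$ and $F(z)=G(EG^*z+e)$. For $\varepsilon>0$, add to $M(u,v)+q$ the affine term

$$\varepsilon\big(-F(u-v),\,F(u-v)\big).$$

Suppose that $(u,v)$ solves the perturbed problem. Write $s=u+v-1$, $z=u-v$ and $F=F(z)$. Almost everywhere,

$$s\ge\varepsilon|F|,\qquad u(s-\varepsilon F)=0,\qquad v(s+\varepsilon F)=0 .$$

Since $u+v\ge1$, it follows that $s=\varepsilon|F|$, and that $z=\operatorname{sign}F+\varepsilon F$ wherever $F\neq0$.

Put $\xi=G^*z$ and $h=E\xi+e$, so that $F=Gh$. If $h\ne0$, then $F\ne0$ almost everywhere, and (3.1) gives $\xi=(\omega/\|h\|_2+\varepsilon)h$. Thus in all cases $h=\lambda\xi$ for some $\lambda\ge0$, and $\|\xi\|_2>\omega$ if $\lambda>0$. This means that

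$$\xi(t)=\frac{1-t}{2(\lambda-t)} .$$

For $0\le\lambda<1$ this function is not in $L^2$. For $\lambda\ge1$ its norm is at most $\frac12<\omega$. So the perturbed problem has no solution, for any $\varepsilon>0$.

Finally, let $\mu$ be $\sigma$-finite and not purely atomic. Identify $H$ with $L^2[0,2]$. An atomless set of finite positive measure admits a measurable map to $[0,2]$ that carries $\mu$ to a multiple of Lebesgue measure. Composition with this map, normalized and extended by zero, gives a linear isometry $U:H\to L^2(\mu)$ with $U(\xi_+)=(U\xi)_+$. To data $(M',q')$ on $H$ associate

$$\widetilde M'=UM'U^*+I-UU^*,\qquad\tilde q'=Uq'.$$

Since $U^*$ preserves positivity, $\widetilde M$ is self-adjoint and monotone, with $\langle\widetilde Mx,x\rangle\ge\|x\|^2$ on $L^2_+(\mu)$. So $\mathrm{GLCP}(\widetilde M,\tilde q,L^2_+(\mu))$ is strictly feasible. If $x$ solves $\mathrm{GLCP}(\widetilde M',\tilde q',L^2_+(\mu))$, then

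$$x=(x-\widetilde M'x-\tilde q')_+=U\big((U^*x-M'U^*x-q')_+\big),$$

and $U^*x$ solves $\mathrm{GLCP}(M',q',K)$. The perturbations above therefore give unsolvable problems arbitrarily close to $(\widetilde M,\tilde q)$. This completes the proof of Corollary 2.2.
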